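# Optimal Approximation of Submodular Dispatching in the Value-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the submodular dispatching problem (SMD), one vehicle serves orders with release times in batches, a monotone submodular function gives the duration of each batch, and the goal is to minimize the makespan. We give an algorithm whose ratio is best possible, up to any fixed $\epsilon>0$, when the function is given by a value oracle. For each limit $d\le\infty$ on the number of dispatches, we define a constant $\rho_d$ by an extremal problem. Our deterministic polynomial-time algorithm has ratio $\rho_d+\epsilon$, whereas ratio $\rho_d-\epsilon$ requires exponentially many queries. We prove $1.5906<\rho_2\le 5/3$, so the two-dispatch $3/2$ guarantee stated by Erazo and Toriello cannot hold in general. We also prove $1.4659<\rho_\infty\le 5/3$, but do not decide whether $\rho_\infty<3/2$. For routing on explicitly given trees and single-block warehouses, plus a concave function of batch weight, we obtain a polynomial-time approximation scheme.

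## 1 Introduction

Same-day delivery systems and warehouses must start serving orders before all of them are available. Large batches use a vehicle or picker efficiently, but a batch cannot leave until its last order is released. Erazo and Toriello (2022) introduced the submodular dispatching problem (SMD) to model this trade-off. Their main result, Theorem 11, states that rounding a linear relaxation gives a two-dispatch solution within a factor $3/2$ of optimal. The abstract of the journal version (Erazo and Toriello, 2025) states the same guarantee, and a three-dispatch guarantee of $4/3$ under an additional assumption. We know of no stronger claim for general SMD.

We ask for the best guarantee that an efficient algorithm can have. Our contributions are the following.

1. For every $d\in\{1,2,\dots,\infty\}$, we characterize the approximation threshold $\rho_d$ of value-oracle algorithms that use at most $d$ dispatches. For fixed $\epsilon>0$, we attain ratio $\rho_d+\epsilon$ in deterministic polynomial time with $O(n^2)$ queries, where $n$ is the number of orders. Ratio $\rho_d-\epsilon$ requires exponentially many queries, even with randomization.

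2. We prove $\rho_2\ge 1+1/(1+\ln 2)>1.5906$. Hence the two-dispatch $3/2$ guarantee is false for general submodular functions, and a four-order example locates the error in its proof. The best earlier guarantee that remains valid is, to our knowledge, the factor 2. We improve it to $5/3$ with two dispatches.

3. We prove $\rho_\infty>1.4659$. This rules out an unconditional $4/3$ guarantee in the oracle model. The same instances raise the lower bound on the relaxation's integrality gap from the $4/3$ of Erazo and Toriello (2022) to $1.4659$.

4. Suppose the dispatch time is a routing time on an explicitly given graph of bounded treewidth and degree, plus a concave function of batch weight. For fixed $d$ and $\epsilon$, we obtain ratio $1+1/d+\epsilon$ with $d$ dispatches. This gives a polynomial-time approximation scheme (PTAS) that covers trees and single-block warehouses.

For general submodular functions, our guarantee is at least as good, up to $\epsilon$, as that of every polynomial-time oracle algorithm. However, we do not prove that its numerical value is below $3/2$. Our explicit ratios below $3/2$ need the assumptions in item 4.

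Section 2 reviews related work, and Section 3 gives the model and the main theorem. Sections 4 and 5 present the algorithm and the matching lower bound. Section 6 bounds the thresholds numerically, Section 7 treats structured functions, and Section 8 concludes. Longer proofs appear in the appendix.

## 2 Literature Review

### 2.1 Dispatching and Batch Scheduling

Erazo and Toriello (2022) show that SMD is strongly NP-hard for routing on generalized stars, and that its linear relaxation is solvable in polynomial time. They also show that a single batch is a 2-approximation and that $d$ dispatches cannot give a ratio below $1+1/d$. Our counterexample does not affect these results. All our references to their theorem numbers and proofs concern the 2022 version.

Yuan et al. (2006) give a PTAS for the special case of family setup times. Section 7 follows a familiar pattern: reduce to a constant number of routes, then apply dynamic programming. Sitters (2014) uses this pattern for latency problems.

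### 2.2 Value-Oracle Lower Bounds

Hiding a random structure from an oracle algorithm is a standard source of lower bounds (Svitkina and Fleischer, 2011). Vondrák (2013) develops this idea into the symmetry gap method, and Ene et al. (2013) apply that method to minimization. Our lower bound belongs to this family, with an inequality for the Lovász extension in place of group symmetry. Recent tight thresholds for other problems include Chen (2026) and the preprint arXiv:2612.50790. The latter uses linear programming duality to match an algorithm with a symmetry gap bound for continuous submodular maximization.

### 2.3 Rounding Methods

Our algorithm merges orders with similar fractional assignments and solves the resulting small instance by enumeration. We take this idea from Raghavendra and Steurer (2009), who use it to attain an optimal ratio without knowing its value. We combine it with round-or-cut (Carr et al., 2000) and the perceptron convergence argument (Novikoff, 1962). The updates resemble those of multicalibration (Hébert-Johnson et al., 2018). The threshold rounding in Section 6 is a standard tool for submodular allocation (Chekuri and Ene, 2011).

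## 3 Model Formulation and Preliminaries

An instance $I=(N,r,f)$ has a set $N$ of $n$ orders, release times $r_i\ge0$, and a monotone submodular function $f$ with $f(\emptyset)=0$. All data are rational. A query returns one value $f(S)$. Running times are measured in $n$ and the largest encoding length of a release time or value. We do not require the first release time to be zero, since a costless order released at zero can always be added.

Let $r(S)=\max_{i\in S}r_i$, with $r(\emptyset)=0$. For any other vector $a$, we write $a(S)=\sum_{i\in S}a_i$ unless stated otherwise. A solution is an ordered partition $(S_1,\dots,S_p)$ of $N$ into possibly empty batches. Dispatching each batch as early as possible gives the makespan

$$\max_{j}\Big\{r(S_j)+\sum_{l\ge j}f(S_l)\Big\}.\tag{1}$$

Let $z_d(I)$ be the least makespan with at most $d$ non-empty batches, and let $z(I)=z_\infty(I)$. All approximation ratios compare against $z(I)$. With $T=\max\{r(N),f(N)\}$, subadditivity and the single-batch solution give

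$$T\le z(I)\le z_d(I)\le 2T.\tag{2}$$

The *Lovász extension* of $f$ is $\hat f(y)=\int_0^\infty f(\{i:y_i>\theta\})\,d\theta$ for $y\ge0$. The *greedy vector* $\gamma^\sigma$ of an ordering $\sigma$ assigns to each element its marginal value given its predecessors. We use the following facts (Edmonds, 1970; Lovász, 1983):

$$\gamma^\sigma\ge0,\qquad \gamma^\sigma(S)\le f(S)\ \text{ for all }S,\qquad \hat f(y)=\max_\sigma\gamma^\sigma\cdot y.\tag{3}$$

For weights $x_j\ge0$, they imply

$$\hat f\Big(\sum_jx_j\mathbf 1_{S_j}\Big)\le\sum_jx_jf(S_j).\tag{4}$$

### 3.1 Hidden Refinements and the Main Theorem

Splitting orders into pieces can reduce the makespan. The next definition describes the splittings that can be concealed from an oracle algorithm.

**Definition 1.** An instance $I'=(E,r',g)$ is a *refinement* of $I=(N,r,f)$ if $E$ is partitioned into non-empty sets $E_i$, $i\in N$, every element of $E_i$ has release time $r_i$, and

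$$g(E(U))=f(U)\quad\text{for all }U\subseteq N,\qquad\text{where }E(U)=\bigcup_{i\in U}E_i.$$

The refinement is *hidden* if there is a probability distribution $\pi_i$ on each $E_i$ such that

$$g(X)\ge\hat f(\pi(X))\quad\text{for all }X\subseteq E,\qquad\text{where }\pi(X)=\big(\pi_i(X\cap E_i)\big)_{i\in N}.$$

For $d\in\{1,2,\dots,\infty\}$, define

$$\rho_d=\sup\big\{z_d(I)/z(I') : I'\text{ is a hidden refinement of }I,\ z(I')>0\big\}.$$

Every instance is a hidden refinement of itself, and refinement preserves $T$. Thus (2) gives $1\le\rho_d\le2$.

**Theorem 2.** *Fix $d\in\{1,2,\dots,\infty\}$ and $\epsilon>0$.*

*(a) A deterministic polynomial-time algorithm with $O(n^2)$ queries returns a solution with at most $d$ dispatches and makespan at most $(\rho_d+\epsilon)z(I)$.*

*(b) There is $c>0$ such that the following holds for infinitely many $n$. Suppose a randomized algorithm makes at most $e^{cn}$ queries on $n$-order instances and returns at most $d$ dispatches. Then on some $n$-order instance $I$, its makespan exceeds $(\rho_d-\epsilon)z(I)$ with probability at least $1-e^{-cn}$. All numbers in $I$ have $O(\log n)$ bits.*

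The constant in the query bound grows very rapidly with $1/\epsilon$. The algorithm does not need to know $\rho_d$.

### 3.2 Preliminary Results

The following proposition uses only monotonicity and subadditivity.

**Proposition 3.** *(a) Merging all batches with the same value of $r(S)$, and sorting the resulting batches by this value, does not increase the makespan. (b) For finite $d$, $z_d(I)\le(1+1/d)z(I)$.*

*Proof.* (a) Let $t$ be the release time of a non-empty batch. All batches with $r(S)\ge t$ start at or after $t$. Hence $t$ plus their total duration is at most the original makespan. By subadditivity, this bounds every term of (1) for the new solution.

(b) Let $z=z(I)$. Divide $[0,z]$ into $d$ equal intervals, and merge the batches of an optimal schedule that start in the same interval. The $j$-th merged batch is released by time $jz/d$. Batches $j,\dots,d$ have total duration at most $z-(j-1)z/d$. Now apply (1). $\square$

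## 4 An Optimal Approximation Algorithm

The algorithm maintains a fractional assignment of orders to time slots, and groups orders with similar assignments into a constant number of classes. A linear program then tests whether the instance on these classes is close to having a hidden refinement of small makespan. If so, the definition of $\rho_d$ guarantees a good solution that keeps each class together. If not, the dual solution gives a direction that moves the assignment closer to an optimal solution.

### 4.1 The Test

The case $T=0$ is trivial, so scale the instance to make $T=1$. Fix an integer $k\ge\max\{2,12/\epsilon\}$, and set

$$m=k^3,\qquad K=k(m+1)^k,\qquad \eta=\frac1{k^5K}.$$

Let $\ell_i=\max\{1,\lceil kr_i\rceil\}$, and let $\tilde I$ be the instance with release times $\ell_i/k$. By (1) and (2),

$$1\le z(I)\le z(\tilde I)\le\min\{2,\ z(I)+1/k\}.$$

The fractional assignments form the product of simplices

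$$Q=\Big\{x\in\mathbb R_+^{N\times\{1,\dots,k\}}:\ \sum_jx_{ij}=1\text{ for all }i,\quad x_{ij}=0\text{ for }j<\ell_i\Big\}.$$

Given $x\in Q$, place two orders in the same class if they have the same tuple $(\ell_i,\lceil mx_{i1}\rceil,\dots,\lceil mx_{ik}\rceil)$. This gives a partition $\mathcal P$ with at most $K$ classes. We use the following notation.

- For $P\in\mathcal P$, $\ell_P$ is the common value of $\ell_i$ on $P$.
- The instance $I_{\mathcal P}$ has order set $\mathcal P$, release times $\ell_P/k$, and function $f_{\mathcal P}(U)=f(\bigcup_{P\in U}P)$.
- We set $E_P=\{(P,j):\ell_P\le j\le k\}$, $E=\bigcup_PE_P$, and $C_j=\{(P,j):\ell_P\le j\}$.
- For an ordering $\sigma$ of $\mathcal P$, list the orders class by class, and by index within each class. Let $\gamma^\sigma\in\mathbb R^N$ be the greedy vector of $f$ for this list. Then $(\gamma^\sigma(P))_{P\in\mathcal P}$ is the greedy vector of $f_{\mathcal P}$ for $\sigma$.

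For a target makespan $\tau$, consider the following linear program. Its variables are a scalar $v$, the values $g(X)$ for $X\subseteq E$, and a vector $u^\sigma\in\mathbb R_+^E$ for each ordering $\sigma$ of $\mathcal P$.

$$
\begin{aligned}
\min\ & v\\
\text{s.t. }& g\text{ is monotone and submodular},\quad g(E(U))=f_{\mathcal P}(U) && \forall U\subseteq\mathcal P &&\text{(5a)}\\
& j/k+\textstyle\sum_{l\ge j}g(C_l)\le\tau && \forall j &&\text{(5b)}\\
& u^\sigma(X)\le g(X),\quad u^\sigma(E_P)=\gamma^\sigma(P) && \forall\sigma,\ X,\ P &&\text{(5c)}\\
& u^\sigma_{Pj}\le\textstyle\sum_{i\in P}\gamma^\sigma_ix_{ij}+v && \forall\sigma,\ (P,j)\in E &&\text{(5d)}
\end{aligned}
$$

The numbers of variables and constraints are bounded in terms of $k$. Since (5d) forces $v\ge-1$, the program has an optimum whenever it is feasible.

**Lemma 4.** *If (5) has optimal value at most $\eta$, then $z_d(I_{\mathcal P})\le\rho_d(\tau+4/k)$.*

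The proof, in Appendix A.1, perturbs a solution of (5) into an exact hidden refinement.

### 4.2 The Update

Suppose (5) is feasible, and let $\lambda^\sigma_{Pj}\ge0$ be optimal dual multipliers of (5d). Define

$$G_{ij}=\sum_\sigma\lambda^\sigma_{Pj}\gamma^\sigma_i\quad\text{for }i\in P,\ j\ge\ell_P,\qquad G_{ij}=0\ \text{ otherwise}.$$

Let $x^+$ be the Euclidean projection of $x+\eta G$ onto $Q$.

By Proposition 3(a), $\tilde I$ has an optimal solution $(S_1^*,\dots,S_k^*)$ in which each $S_j^*$ is empty or has release time $j/k$. Fix one, and let $x^*\in Q$ be its indicator vector.

**Lemma 5.** *If $\tau\ge z(\tilde I)$, then (5) is feasible. If in addition its optimal value exceeds $\eta$, then*

$$\|x^+-x^*\|^2<\|x-x^*\|^2-\eta^2.$$

*Proof.* Define

$$g(X)=f\Big(\bigcup_{(P,j)\in X}(P\cap S_j^*)\Big),\qquad u^\sigma_{Pj}=\gamma^\sigma(P\cap S_j^*).$$

These satisfy (5a), and they satisfy (5c) by (3). Since $g(C_j)=f(S_j^*)$, constraint (5b) follows from (1) when $S_j^*\ne\emptyset$. When $S_j^*=\emptyset$, its left side is at most that of the next non-empty batch, or at most $1\le\tau$ if there is none. Taking $v$ large proves feasibility.

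The multipliers sum to one, because $v$ is free and has cost one. By duality, the optimal value is the minimum of

$$\sum_{\sigma,P,j}\lambda^\sigma_{Pj}\Big(u^\sigma_{Pj}-\sum_{i\in P}\gamma^\sigma_ix_{ij}\Big)$$

over all $g$ and $u\ge0$ satisfying (5a)–(5c). At the point just constructed, this expression equals $G\cdot(x^*-x)$. Hence $G\cdot(x^*-x)>\eta$. Moreover,

$$\|G\|\le\|G\|_1=\sum_{\sigma,P,j}\lambda^\sigma_{Pj}\gamma^\sigma(P)\le f(N)\le1.$$

Projection onto $Q$ does not increase the distance to $x^*$, so

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\eta\,G\cdot(x^*-x)+\eta^2<\|x-x^*\|^2-\eta^2.\qquad\square$$

**Algorithm 1.** For $\tau=1,\,1+1/k,\,\dots,\,2$ in turn, initialize $x$ by assigning every order to slot $k$, and repeat the following steps at most $2n/\eta^2$ times.

1. Form $\mathcal P$ and solve (5).
2. If (5) is infeasible, move to the next value of $\tau$.
3. If its value is at most $\eta$, enumerate the solutions of $I_{\mathcal P}$ with at most $d$ non-empty batches. Return the best one, replacing each class by its orders.
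4. Otherwise, replace $x$ by $x^+$, using a basic optimal dual solution.

*Proof of Theorem 2(a).* Let $\tau^*$ be the first target that is at least $z(\tilde I)$. Then $\tau^*\le z(I)+2/k$. Any two points of $Q$ have squared distance at most $2n$. By Lemma 5, Step 2 never applies at $\tau^*$, and Step 4 is executed fewer than $2n/\eta^2$ times there. The algorithm therefore returns at some $\tau\le\tau^*$.

Restoring the original release times cannot increase the makespan. By Lemma 4, the makespan is at most

$$\rho_d\big(z(I)+6/k\big)\le(\rho_d+12/k)\,z(I)\le(\rho_d+\epsilon)\,z(I),$$

where we used $\rho_d\le2$ and $z(I)\ge1$.

There are $O(n)$ iterations, each with at most $K!\,n+2^K=O(n)$ queries. Appendix A.2 shows that all numbers have polynomial encoding length. $\square$

## 5 A Matching Lower Bound

To prove Theorem 2(b), we start from an instance $I$ and a hidden refinement $I'$ whose ratio is close to $\rho_d$. We replace each order $i$ by many copies, and secretly label each copy with a random element of $E_i$ drawn from $\pi_i$.

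We define two dispatch functions on the copies. The first ignores the labels, and every solution with $d$ dispatches has makespan at least $z_d(I)$. The second depends on the labels, and batching by label gives a makespan of at most $z(I')$ plus a small error. The inequality in Definition 1 makes the two functions agree on any fixed query, except with exponentially small probability. An algorithm with few queries therefore behaves as if it faced the first function. Appendix B gives the proof.

## 6 Linear Relaxation-Based Analysis

A *fractional solution* is a sequence of batches $S_j$ with weights $x_j\ge0$ such that $\sum_jx_j\mathbf 1_{S_j}=\mathbf 1$. Batch $j$ starts no earlier than $r(S_j)$ and occupies the vehicle for time $x_jf(S_j)$. The least makespan $z^{LP}(I)$ of a fractional solution is the value of the linear relaxation of Erazo and Toriello (2022). Their Proposition 1 shows that this relaxation can be solved in polynomial time.

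### 6.1 Two-Dispatch Rounding

Like Erazo and Toriello, we cut a fractional schedule at its midpoint. Their first batch contains every order that has received some service by then. We instead choose the best threshold on the amount of service received.

**Theorem 6.** *A solution with at most two dispatches and makespan at most $\frac53z^{LP}(I)$ can be found in polynomial time. Moreover, $\rho_d\le5/3$ for all $d\ge2$.*

*Proof.* The case $z^{LP}(I)=0$ is trivial, so scale to make $z^{LP}(I)=6$. In an optimal fractional schedule, split any batch in progress at time 3 into two consecutive copies that meet at that time. Let $y=\sum x_j\mathbf 1_{S_j}$, summed over the batches that end by time 3. By (4), $\hat f(y)\le3$ and $\hat f(\mathbf 1-y)\le3$.

For $\theta$ uniform on $[0,1)$, let

$$D_\theta=\{i:y_i>\theta\},\qquad p=f(D_\theta),\qquad q=f(N\setminus D_\theta),\qquad F=f(N).$$

Then $\mathbb E[p]\le3$, $\mathbb E[q]\le3$, and $p\le F\le p+q$. In particular, $F\le6$. Since $r(D_\theta)\le3$ and $r(N)\le6$, the solution $(D_\theta,N\setminus D_\theta)$ has makespan at most $\max\{3+p+q,\ 6+q\}$.

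Suppose this exceeds 10 for every $\theta$. Then $q>4$ or $p+q>7$ always holds. Let $W=p+(7-F)q$, so that $\mathbb E[W]\le24-3F$. If $q>4$, then

$$W=(p+q)+(6-F)q\ge F+4(6-F)=24-3F.$$

If $p+q>7$, then

$$W=(7-F)(p+q)-(6-F)p>7(7-F)-(6-F)F=24-3F+(F-5)^2.$$

The second case has positive probability, because $\mathbb E[q]\le3$. Hence $\mathbb E[W]>24-3F$, a contradiction. The best of the at most $n+1$ sets $D_\theta$ therefore gives makespan at most 10.

Now let $I'=(E,r',g)$ be a hidden refinement of $I$, with optimal solution $(X_j)_j$. Replace each $X_j$ by the level sets $\{i:\pi(X_j)_i>\theta\}$, $\theta\in[0,1)$, each weighted by the measure of the thresholds that produce it. These sets are released by time $r'(X_j)$, and their total duration is $\hat f(\pi(X_j))\le g(X_j)$. Since $\sum_j\pi(X_j)=\mathbf 1$, they form a fractional solution. Thus $z^{LP}(I)\le z(I')$, and $z_d(I)\le\frac53z(I')$ for $d\ge2$. $\square$

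### 6.2 Lower Bounds

Any distribution over solutions gives a hidden refinement.

**Proposition 7.** *Let $(S_j^a)_j$, $a\in A$, be finitely many solutions of $I$ with a common index range and rational probabilities $p_a$. Suppose $r(S_j^a)\le t_j$ for all $a$ and $j$. Then $I$ has a hidden refinement $I'$ with*

$$z(I')\le\max_j\Big\{t_j+\sum_{l\ge j}\sum_ap_af(S_l^a)\Big\}.$$

*Proof.* Let $E_i=\{i\}\times A$, and give $(i,a)$ probability $p_a$. Define $g(X)=\sum_ap_af(\{i:(i,a)\in X\})$. This is a refinement, and it is hidden by (4). Apply (1) to the batches $X_j=\{(i,a):i\in S_j^a\}$. $\square$

**Theorem 8.** *We have*

$$\rho_\infty\ge\max_{c>0}\frac{1+c}{c+e^{-c}}>1.4659,\qquad \rho_2\ge1+\frac1{1+\ln2}>1.5906.$$

*The first bound also holds for the integrality gap $\sup_Iz(I)/z^{LP}(I)$.*

*Proof.* Fix an integer $m\ge1$ and a rational $u\in(0,1)$. Take orders $0,1,\dots,m$ with $r_j=ju$, and let

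$$f(S)=\min\big\{1,\ |S\cap\{0\}|+u\,|S\setminus\{0\}|\big\}.$$

In any solution, consider the last batch of duration 1. Let $j$ be the largest order in this batch or an earlier one. The batch ends no earlier than $ju+1$. Orders $j+1,\dots,m$ lie in later batches, which cost $u$ per order. Hence $z(I)\ge1+mu$.

For $a=0,\dots,m$, let solution $a$ dispatch $\{0,\dots,a\}$ in position $a$ and $\{j\}$ in each position $j>a$. Earlier positions are empty. We use geometric weights, in the spirit of randomized ski rental (Karlin et al., 1994):

$$p_a=u(1-u)^a\quad(a<m),\qquad p_m=(1-u)^m.$$

The expected duration of position $j$ is $p_j+u\big(1-(1-u)^j\big)$. This equals $u$ for $j<m$, and $u+(1-u)^{m+1}$ for $j=m$. Proposition 7 with $t_j=ju$ gives

$$z^{LP}(I)\le z(I')\le L:=(m+1)u+(1-u)^{m+1}.$$

For rational $c>0$, put $u=c/m$ and let $m\to\infty$. Then $L\to c+e^{-c}$, which proves the first bound and the claim about the gap. The value $c=1.146$ gives a ratio above $1.4659$.

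For the second bound, assume $mu\le1$ and set $\ell=L-mu$. Delay all the orders above by $\ell$. Add one order released at time 0 that adds $\ell$ to the duration of any batch containing it. Add another, released at time $\ell+L$, that adds nothing. In each solution $a$, dispatch the first new order alone at the start and the second alone at the end. Proposition 7 now gives $z(I')\le\ell+L$.

Consider any solution $(S_1,S_2)$. If $0\in S_2$, then $S_2$ starts no earlier than the last release time, so the makespan is at least $\ell+L+1$. If $0\in S_1$, let $j$ be the largest of $0,\dots,m$ in $S_1$. The first batch starts no earlier than $\ell+ju$, and the two durations sum to at least $\ell+1+(m-j)u$. The makespan is again at least $2\ell+mu+1=\ell+L+1$. Therefore

$$\rho_2\ge1+\frac1{2L-mu}.$$

With $u=c/m$ and $m\to\infty$, the denominator tends to $c+2e^{-c}$. Letting $c\to\ln2$ completes the proof. $\square$

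Theorems 2(b) and 8 have the following consequence.

**Corollary 9.** *No algorithm that makes polynomially many value queries and returns at most two dispatches has ratio $3/2$ for all monotone submodular functions.*

This contradicts Theorem 11 of Erazo and Toriello (2022), since solving and rounding their relaxation takes polynomially many queries.

The case $m=1$, $u=1/4$ of the second construction, scaled by 16, locates the error. It has four orders with release times $0,13,17,30$. Order 1 lies on one path from the depot, with round-trip time 13. Orders 2 and 3 lie on a second path, with round-trip times 16 and 4. Order 4 is at the depot. The following fractional schedule is optimal, because it ends at the last release time.

| Batch | $\{1\}$ | $\{2\}$ | $\{2,3\}$ | $\{3\}$ | $\{4\}$ |
|---|---|---|---|---|---|
| Weight | 1 | 1/4 | 3/4 | 1/4 | 1 |
| Time interval | [0, 13] | [13, 17] | [17, 29] | [29, 30] | [30, 30] |

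Thus $z^{LP}=30$, while every two-dispatch solution has makespan at least $46>\frac32\cdot30$. Case 2 of their Appendix D.1 asserts that $z^{LP}\ge f(D)+f(N\setminus D)$ for their first batch $D$. Here $D=\{1,2\}$, and the right side equals 33.

## 7 Structured Dispatch Functions

The oracle lower bound need not apply when the structure of $f$ is given. Let the orders be distinct nodes of a connected undirected graph with a depot and non-negative edge lengths. Let $\operatorname{TSP}(S)$ be the length of a shortest closed walk through the depot and $S$. Consider

$$f(S)=\operatorname{TSP}(S)+\varphi(w(S)),\tag{6}$$

where $w\ge0$, and $\varphi$ is concave, non-decreasing and computable in polynomial time, with $\varphi(0)=0$. The graph and weights are part of the input. Such a function is monotone and subadditive, which is all we need here.

**Theorem 10.** *Fix a finite $d$, a number $\epsilon>0$, and bounds on the treewidth and maximum degree of the graph. For functions of the form (6), a solution with at most $d$ dispatches and makespan at most $(1+1/d+\epsilon)z(I)$ can be found in polynomial time. In particular, this class has a PTAS.*

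The proof is in Appendix C. Single-block warehouses with one location per order satisfy the assumptions. So do all trees, after each high-degree node is replaced by a path of zero-length edges. The term $1/d$ is unavoidable even for $f(S)=|S|$, by Proposition 6 of Erazo and Toriello (2022).

## 8 Conclusions

We gave a polynomial-time algorithm for SMD whose ratio is optimal in the value-oracle model, up to any fixed $\epsilon$, for every limit on the number of dispatches. The two-dispatch threshold lies between $1.5906$ and $5/3$, and the unrestricted threshold lies between $1.4659$ and $5/3$. Explicit routing instances on trees and single-block warehouses admit a PTAS.

The numerical values of the thresholds remain open. By Theorem 2, a general ratio below $3/2$ is attainable exactly when $\rho_\infty<3/2$. Any upper bound below $3/2$ on the integrality gap, even a non-constructive one, would immediately give such a guarantee for Algorithm 1.

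## A Proofs from Section 4

### A.1 Proof of Lemma 4

Take a rational solution $(g,u,v)$ of (5) with $v\le\eta$. Put $\alpha=k/m=1/k^2$ and $b=m\eta=\alpha/K$. For $U\subseteq\mathcal P$ and $X\subseteq E$, define

$$h(U)=2\alpha f_{\mathcal P}(U)+(1+2\alpha)b|U|,\qquad t(X)=\{P:X\cap E_P\ne\emptyset\},$$

$$f'(U)=f_{\mathcal P}(U)+h(U),\qquad g'(X)=g(X)+h(t(X)).$$

The function $h\circ t$ is monotone and submodular, since $t(X\cup Y)=t(X)\cup t(Y)$ and $t(X\cap Y)\subseteq t(X)\cap t(Y)$.

Let $J$ be $I_{\mathcal P}$ with function $f'$. Let $J'$ have order set $E$, function $g'$, and release time $\ell_P/k$ on $E_P$. By (5a), $J'$ refines $J$. We show that it is hidden.

Let $\bar x_{Pj}=\lceil mx_{ij}\rceil/m$, which is the same for all $i\in P$. We have $\sum_{j\ge\ell_P}(\bar x_{Pj}+1/m)\le1+2\alpha$. Hence there is a distribution $(\pi_{Pj})_j$ on $E_P$ with

$$(1+2\alpha)\pi_{Pj}\ge\bar x_{Pj}+1/m.$$

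For an ordering $\sigma$, the greedy vector of $f'$ has entries $(1+2\alpha)(\gamma^\sigma(P)+b)$. Define

$$w^\sigma_{Pj}=(1+2\alpha)\big(\gamma^\sigma(P)+b\big)\pi_{Pj}.$$

By (3), $\widehat{f'}(\pi(X))=\max_\sigma w^\sigma(X)$. By (5d),

$$u^\sigma_{Pj}\le\gamma^\sigma(P)\bar x_{Pj}+b/m\le\big(\gamma^\sigma(P)+b\big)\big(\bar x_{Pj}+1/m\big)\le w^\sigma_{Pj}.$$

Thus $w^\sigma-u^\sigma\ge0$. By (5c), its sum over $E_P$ is $2\alpha\gamma^\sigma(P)+(1+2\alpha)b$, which is the entry at $P$ of the greedy vector of $h$ for $\sigma$. Applying (3) to $h$ gives $(w^\sigma-u^\sigma)(X)\le h(t(X))$. Using (5c) again,

$$w^\sigma(X)\le u^\sigma(X)+h(t(X))\le g'(X).$$

Maximizing over $\sigma$ shows that $J'$ is hidden.

Finally, $h(\mathcal P)\le2\alpha+(1+2\alpha)\alpha\le4\alpha$. Each $C_j$ is released by time $j/k$, so (5b) shows that the solution $(C_1,\dots,C_k)$ of $J'$ has makespan at most $\tau+4k\alpha=\tau+4/k$. Also $z(J')>0$, since its release times are positive. Therefore

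$$z_d(I_{\mathcal P})\le z_d(J)\le\rho_d\,z(J')\le\rho_d(\tau+4/k).\qquad\square$$

### A.2 Encoding Lengths

The assignment $x$, the target $\tau$ and the oracle values occur only in the right-hand side of (5). For fixed $k$, there are finitely many possible constraint matrices. The basic dual solutions therefore come from a finite set that depends only on $k$. It follows that the entries of $\eta G$ have a common denominator of polynomial length, with a bound independent of the iteration.

Projection onto a simplex subtracts a common number from the coordinates and truncates at zero. That number is $(s-1)/j$, where $s$ is the sum of some $j\le k$ coordinates. Each update therefore multiplies a common denominator of $x$ by at most $k!$ times a common denominator of $\eta G$. There are $O(n)$ updates and all entries of $x$ lie in $[0,1]$, so their lengths remain polynomial. $\square$

## B Proofs from Section 5

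*Proof of Theorem 2(b).* We may assume $\rho_d-\epsilon\ge1$, since otherwise the claim is trivial. Choose $I=(N,r,f)$, a hidden refinement $I'=(E,r',g)$, and a rational $\delta>0$ such that

$$z_d(I)>(\rho_d-\epsilon)\big(z(I')+\delta|E|\big).\tag{7}$$

Put $s=|N|$ and $F=f(N)$. Then $F>0$, since otherwise $z_d(I)=r(N)=z(I')$.

**Construction.** For a large integer $M$, let $V_i$ consist of $M$ copies of order $i$, all released at $r_i$. Write $V(U)=\bigcup_{i\in U}V_i$, $V=V(N)$, $n=sM$, and $\beta=sF/M$. Independently give each $v\in V_i$ a label $\chi(v)\in E_i$ with distribution $\pi_i$.

For $X\subseteq E$, let $\kappa(X)$ count the indices $i$ with $\emptyset\ne X\cap E_i\ne E_i$. For $S\subseteq V$, define

$$f_0(S)=\min_{U\subseteq N}\big\{f(U)+\beta\,|S\setminus V(U)|\big\},$$

$$f_\chi(S)=\min_{X\subseteq E}\big\{g(X)+\delta\kappa(X)+\beta\,|\{v\in S:\chi(v)\notin X\}|\big\}.$$

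Both functions are monotone, vanish on the empty set, and have rational values with $O(\log n)$ bits.

They are also submodular. The function $\kappa$ is a hypergraph cut function. The indicator of "$v\in S$ and $\chi(v)\notin X$" is the cut function of a single arc. The expression minimized in $f_\chi$ is therefore jointly submodular in $(S,X)$. Given minimizers $X,X'$ for $S,S'$, using $X\cup X'$ for $S\cup S'$ and $X\cap X'$ for $S\cap S'$ proves that $f_\chi$ is submodular. The same argument applies to $f_0$. Call the resulting instances $I_0$ and $I_\chi$.

**Step 1: $z(I_\chi)\le z(I')+\delta|E|$ for every $\chi$.** Let $(X_j)_j$ be optimal for $I'$. The batch $\chi^{-1}(X_j)$ is released by time $r'(X_j)$. Choosing $X=X_j$ shows that its duration is at most $g(X_j)+\delta|X_j|$. Now apply (1).

**Step 2: $z_d(I_0)\ge z_d(I)$.** Take a solution of $I_0$ attaining $z_d(I_0)$. By Proposition 3(a), we may assume it has at most $\min\{d,s\}$ batches $S_j$. Assign each $i\in N$ to a batch that contains at least $M/s$ elements of $V_i$. Let $U_j$ be the set of orders assigned to $S_j$, so that $r(U_j)\le r(S_j)$.

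We claim that $f_0(S_j)\ge f(U_j)$. Consider any $U$ in the minimum defining $f_0(S_j)$. If $U\supseteq U_j$, the first term is at least $f(U_j)$. Otherwise, the second term is at least $\beta M/s=F\ge f(U_j)$. By (1), the solution $(U_j)_j$ of $I$ has makespan at most $z_d(I_0)$.

**Step 3: the functions agree on a fixed query with high probability.** Fix $S\subseteq V$. For $X=E(U)$, the expression in $f_\chi(S)$ equals the expression for $U$ in $f_0(S)$. Thus $f_\chi(S)\le f_0(S)$, and strict inequality can only come from a set $X$ with $\kappa(X)\ge1$.

Fix such an $X$. Let $Y=\beta|\{v\in S:\chi(v)\notin X\}|$ and $U_\theta=\{i:\pi(X)_i>\theta\}$. Because the refinement is hidden,

$$
\begin{aligned}
g(X)+\mathbb E[Y]&\ge\hat f(\pi(X))+\beta\sum_i|S\cap V_i|\,\big(1-\pi(X)_i\big)\\
&=\int_0^1\Big(f(U_\theta)+\beta|S\setminus V(U_\theta)|\Big)\,d\theta\ \ge\ f_0(S).
\end{aligned}
$$

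Hence $X$ gives a value below $f_0(S)$ only if $Y<\mathbb E[Y]-\delta$. The variable $Y$ is a sum of at most $n$ independent variables in $[0,\beta]$. By Hoeffding's inequality, this event has probability at most

$$\exp\big(-2\delta^2/(n\beta^2)\big)=e^{-4cn},\qquad\text{where }c=\frac{\delta^2}{2s^4F^2}.$$

A union bound gives $\Pr[f_\chi(S)\ne f_0(S)]\le2^{|E|}e^{-4cn}$.

**Step 4: conclusion.** Let the algorithm also query its non-empty output batches, which adds at most $n$ queries. Fix its random choices and run it on $I_0$. The queries in this run do not depend on $\chi$. By Step 3, they all receive the same answers from $f_\chi$, except with probability at most

$$(e^{cn}+n)\,2^{|E|}e^{-4cn}\le e^{-cn}$$

for large $M$.

When the answers agree, the algorithm returns the same solution on $I_\chi$, with the same makespan as on $I_0$. By Steps 1 and 2 and inequality (7), this makespan is at least

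$$z_d(I)>(\rho_d-\epsilon)\,z(I_\chi).$$

Averaging over the algorithm's random choices and then fixing a suitable $\chi$ proves the claim. $\square$

## C Proofs from Section 7

We use the following case of the theorem of Arnborg et al. (1991) on extended monadic second-order problems. Fix a treewidth bound and a monadic second-order formula whose free variables are node sets and edge sets of a labeled graph. Fix also a system of linear inequalities in the total weights of these sets. Each set variable may have its own non-negative integer weights, and the weights and right-hand sides are part of the input. Then one can decide whether some sets satisfy the formula and the inequalities, in time polynomial in the graph size and the largest input number. Witness sets can be found by fixing elements one at a time with additional labels.

*Proof of Theorem 10.* We may assume that $T>0$ and that the graph has $e\ge1$ edges. Fix a rational $\delta\in(0,\epsilon/4]$. Let $(S_1^*,\dots,S_d^*)$ attain $z_d(I)$.

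Some shortest closed walk through the depot and a set $S$ uses each edge at most twice. Let $A$ and $B$ be the edges it uses once and twice. Every node has even degree in $A$, and $A\cup B$ together with the depot forms a connected subgraph containing $S$. Conversely, any such pair $(A,B)$ gives a closed walk whose length is that of $A$ plus twice that of $B$. These conditions are expressible in monadic second-order logic, where bounded degree is used to express parity.

Since $\operatorname{TSP}(S)\le T$ for all $S$, we may discard edges longer than $T$. Round the other lengths up to multiples of $\delta T/(2de)$. This lengthens each walk above by at most $\delta T/d$.

For each $j$, guess $t_j=r(S_j^*)$ and $W_j=\max_{i\in S_j^*}w_i$, with $W_j=0$ for an empty batch. Call order $i$ *eligible* for batch $j$ if $r_i\le t_j$ and $w_i\le W_j$. If $W_j>0$, round the weights of the eligible orders up to multiples of $\delta W_j/n$ for this batch. The rounded weight of $S_j^*$ is at most $(1+\delta)w(S_j^*)$. Also guess the rounded walk length $a_j$ and the rounded weight $b_j$ of $S_j^*$.

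There are polynomially many guesses. Measured in their rounding units, all lengths and weights are polynomially bounded integers. For each guess, use the cited theorem to look for a partition $(S_1,\dots,S_d)$ into eligible orders in which $S_j$ has a walk of rounded length at most $a_j$ and has rounded weight at most $b_j$. Among the partitions found, return one that minimizes the makespan bound

$$\max_j\Big\{t_j+\sum_{l\ge j}\big(a_l+\varphi(b_l)\big)\Big\}.$$

The correct guess is feasible. By concavity, $\varphi((1+\delta)x)\le(1+\delta)\varphi(x)$, so this guess satisfies

$$a_j+\varphi(b_j)\le(1+\delta)f(S_j^*)+\delta T/d.$$

By (1), (2) and Proposition 3(b), the returned makespan is at most

$$(1+\delta)z_d(I)+\delta T\le(1+2\delta)(1+1/d)\,z(I)\le(1+1/d+\epsilon)\,z(I).\qquad\square$$
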